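# Self-Enforcing Experimentation by Unequal Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a bandit game with public actions and outcomes in which equally patient players differ in ability, prizes and outside options, and cannot make transfers. News is Brownian, or arrives as inconclusive Poisson successes, or both. We ask which Pareto efficient outcomes can be approached by equilibria, Markovian or not, as actions become frequent. At most one can. With purely Brownian news and public randomization, this outcome is a limit of perfect Bayesian equilibria, whatever the asymmetries. If the players' myopic cut-offs differ, it makes a player with the *highest* cut-off the last experimenter and rewards him with a free ride at more optimistic beliefs. When informative successes are added to Brownian news, any difference in myopic cut-offs bounds all Nash equilibria away from the Pareto frontier, at every prior where experimentation could benefit everybody. On an interval of such priors, nobody experiments in any Nash equilibrium. For purely Poisson news we obtain the same negative conclusions if successes are sufficiently informative, or if the differences in cut-offs are sufficiently small or sufficiently large.

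**Keywords:** Strategic Experimentation, Asymmetric Players, Pareto Efficiency, Poisson Process, Brownian Motion, Self-Enforcing Agreement.

**JEL Classification Numbers:** C73, D83, H41.

## 1 Introduction

The members of a research consortium are seldom alike. One has the better laboratory, another has more to gain from a discovery, and a third has a more profitable use for its resources. When results are public and side payments are impossible, the members can compensate each other only through the division of work. Can the work be divided efficiently in a way that nobody ever wants to walk away from?

For identical players the answer is known. Markov perfect equilibria in continuous time are inefficient (Bolton and Harris, 1999; Keller, Rady and Cripps, 2005; Keller and Rady, 2009). Hörner, Klein and Rady (2022) show, however, that history-dependent strategies approach the cooperative solution as actions become frequent, provided that news has a Brownian component or comes in sufficiently small jumps. This suggests that free-riding is largely a consequence of the Markov restriction.

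This paper takes up the question for any number of unequal players with a common discount rate. Each player is summarized by his ability and by his *myopic cut-off*, the belief at which his two arms pay the same. Since utility is not transferable, there is a whole frontier of efficient plans. We consider priors at which some plan gives every player more than his safe arm, and obtain three results about the limit of frequent actions.

First, Nash equilibria can approach at most one point of the frontier (Proposition 3). Efficiency thus determines who works at which belief, and leaves nothing to bargain over. The plan in question stops at the belief below which experimentation can no longer benefit everybody.

Second, if news is purely Brownian, this point is a limit of perfect Bayesian equilibria with public randomization (Proposition 5). This holds at every discount rate and for arbitrary asymmetries. When myopic cut-offs differ, the last player to give up is one with the highest cut-off, that is, one who is least inclined to use the risky arm. He is repaid by a free ride at higher beliefs (Proposition 4).

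Third, suppose that informative Poisson successes are added to the Brownian news, however rare or weak they may be. Then any difference in myopic cut-offs puts the entire frontier out of reach of all Nash equilibria (Proposition 6). On an interval of priors, nobody experiments in any Nash equilibrium although everybody could gain from experimentation (Proposition 7). With both kinds of news, therefore, the efficiency result for identical players does not survive the slightest difference in outside options.

For purely Poisson news, we prove these negative conclusions when successes are sufficiently informative, and also when the differences in cut-offs are sufficiently small or sufficiently large. In the remaining cases we obtain only a necessary condition for efficiency.

The three results have a common source. Where a planner stops, the weighted sum of the players' marginal gains from continuing is zero. If nobody is to quit earlier, each player's marginal gain must be zero separately. When myopic cut-offs differ, the planner leaves some player idle just before stopping. With Brownian news, that player can be held to his outside option: beliefs cannot improve much without crossing a range in which he has to work. A jump carries beliefs over part of this range at no cost to him. The resulting rent comes at the expense of the last experimenter.

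The paper builds on Keller and Rady (2009), who propose the study of asymmetric Poisson players and show that the last experimenter in a Markov equilibrium must be rewarded. We borrow their method of solving differential-difference equations downward from optimistic beliefs. The closest work is Hörner, Klein and Rady (2022), from whom we take the class of news processes, the discretization of time, and the idea of a punishment that ends at a random date. Their construction relies on symmetry, and ours has to do without it. Das, Klein and Schmid (2020) characterize Markov equilibria for two players of different ability when news is conclusive.

Our participation constraints are in the spirit of Thomas and Worrall (1988) and Kocherlakota (1996). The requirement that all players agree at the margin recalls the characterization of Lindahl outcomes in a static public-goods economy by Elliott and Golub (2019). Here it is forced on the players by their right to quit. Privately observed payoffs, as in Renault, Solan and Vieille (2025), lie outside our scope.

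Section 2 describes the model and Section 3 the Pareto frontier. Section 4 proves uniqueness and identifies the last experimenter. Sections 5 and 6 treat Brownian and lumpy news, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Bandits with Unequal Players

There are $N\ge2$ players with discount rate $r>0$. Their risky arms are all good ($\theta=1$) or all bad ($\theta=0$). Player $n$ has ability $\alpha_n>0$, prize $h_n>0$ and outside option $s_n$. If he devotes the fraction $k_n\in[0,1]$ of his resource to the risky arm, he receives $(1-k_n)s_n\,dt+h_n\,dY_n$, where
$$dY_n=\alpha_nk_n\nu_\theta\,dt+\sqrt{\alpha_nk_n}\,dZ_n+d\Pi_n .$$
Here $Z_n$ is a Brownian motion, and $\Pi_n$ counts successes, which arrive at rate $\alpha_nk_n\lambda_\theta$. The sources of noise are independent given $\theta$. All actions and outcomes are public.

We assume $\nu_1\ge\nu_0$ and $\lambda_1\ge\lambda_0>0$, and write
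$$\rho=(\nu_1-\nu_0)^2,\qquad a=\lambda_1/\lambda_0 .$$
News is *purely Brownian* if $\rho>0$ and $a=1$, *purely Poisson* if $\rho=0$ and $a>1$, and *mixed* if $\rho>0$ and $a>1$. One of these three cases is always assumed. The mean risky payoffs $m_{n,\theta}=h_n\alpha_n(\nu_\theta+\lambda_\theta)$ satisfy $m_{n,0}<s_n<m_{n,1}$.

Let $p_t$ be the common belief that $\theta=1$. Our state variable is the odds ratio $x_t=p_t/(1-p_t)$. In these units, player $n$'s myopic cut-off and opportunity cost are
$$z_n=\frac{s_n-m_{n,0}}{m_{n,1}-s_n},\qquad c_n(x)=z_n-x .$$
A *plan* is any non-anticipating, possibly randomized, process of action profiles. Since $x_t/x_0$ is the likelihood ratio of the observations, a plan gives player $n$ the per-period payoff $s_n+(1-p_0)(m_{n,1}-s_n)v_n$, where
$$v_n=-\mathrm E\int_0^\infty re^{-rt}\,k_{n,t}\,c_n(x_t)\,dt. \tag{1}$$
Here and below, expectations are conditional on $\theta=0$. We call $v_n$ the payoff, so the safe arm is worth zero. Note that $v_n\le x_0$.

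The intensity of experimentation is $K=\sum_n\alpha_nk_n$, with maximum $A=\sum_n\alpha_n$. The odds form a martingale with generator $rK\,b$, where
$$b(x,u)=\frac1r\Big\{\frac\rho2x^2u''(x)-(\lambda_1-\lambda_0)\,xu'(x)+\lambda_0\,[u(ax)-u(x)]\Big\}. \tag{2}$$
By the standard time-change representation of Brownian and Poisson noise, we can write $x_t=x_0\Lambda_{T_t}$ on an enlarged probability space. Here $T_t=\int_0^tK_s\,ds$, and $\Lambda$ is the exponential Lévy process with $\Lambda_0=1$ and generator $rb$. A plan only sets the speed at which $\Lambda$ is run. The odds never jump down.

For $\alpha>0$, let $\mu(\alpha)$ be the unique positive root of
$$\frac\rho2\mu(\mu+1)+(\lambda_1-\lambda_0)\mu+\lambda_0(a^{-\mu}-1)=\frac r\alpha, \tag{3}$$
and set $\kappa(\alpha)=\mu(\alpha)/[1+\mu(\alpha)]$. We use the known solution of the single-agent problem (Bolton and Harris, 1999; Keller and Rady, 2009, Proposition 1; Cohen and Solan, 2013). An agent with ability $\alpha$ and myopic cut-off $z$ has value zero for $x\le\kappa(\alpha)z$. Above this threshold he uses the risky arm, and his value strictly exceeds $(x-z)^+$. We write $V_n$ for player $n$'s single-agent value and $\mu$ for $\mu(A)$.

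A *stationary plan* $(y,k)$ stops all experimentation at odds $x\le y$, where $0<y<z_{\max}$, and uses the profile $k(x)$ above $y$. We require that $K$ be bounded away from zero above $y$ and that $k=(1,\dots,1)$ above $z_{\max}$. With $T_y$ the first time that $x\Lambda\le y$, the payoff functions are
$$u_n(x)=-\mathrm E\int_0^{T_y} r\exp\Big(-\int_0^T\frac{r\,dT'}{K(x\Lambda_{T'})}\Big)\,\frac{k_nc_n}{K}(x\Lambda_T)\,dT. \tag{4}$$
The process $\Lambda$ spends no time in finite sets, and it moves below a lower level immediately after reaching it. By dominated convergence, (4) therefore converges whenever $x$, $y$ and the $z_n$ converge, the intensities have a common positive lower bound, and the profiles converge locally uniformly, off a finite set, to a piecewise continuous limit.

If $k$ is piecewise continuous, then $u_n(y)=0$ and, between the discontinuities of $k$,
$$K(x)\,b(x,u_n)=u_n(x)+k_n(x)\,c_n(x). \tag{5}$$
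On $[y,\infty[$ the function $u_n$ is continuous and piecewise $C^1$, and if $\rho>0$ it is $C^1$ and piecewise $C^2$. To see this, continue $-c_n+Cx^{-\mu}$ from $[z_{\max},\infty[$ down to $y$ as a solution of (5). By Itô's formula, the corresponding homogeneous solution satisfies $\varphi(x)=\varphi(y)\,\mathrm Ee^{-r\tau_y}$, where $\tau_y$ is the date at which $y$ is reached. Hence $\varphi(y)\neq0$, and $C$ can be chosen to give the value zero at $y$. Itô's formula identifies the result with $u_n$. It also gives, for $x\ge y'\ge y$,
$$(u_n+c_n)(x)=\mathrm E\Big[e^{-r\tau_{y'}}(u_n+c_n)(y')+\int_0^{\tau_{y'}}re^{-rt}(1-k_{n,t})\,c_n(x_t)\,dt\Big]. \tag{6}$$

## 3 Joint Maximization of Weighted Payoffs

A limit $v$ of payoff vectors of plans is *efficient* at $x_0$ if no plan gives every player strictly more. Using this weak notion strengthens our negative results. Feasible payoffs form a convex set. So $v$ is efficient if and only if $\omega\cdot v=W(x_0;\omega)$ for some non-zero $\omega\ge0$, where $W(x;\omega)$ is the supremum of $\omega\cdot v$ over plans starting at $x$.

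Put $\gamma_n=\omega_n/\alpha_n$, so that $\gamma_nc_n$ is the planner's cost of obtaining a unit of information from player $n$. The Bellman equation is
$$W(x)=\sum_n\alpha_n\,[\,b(x,W)-\gamma_nc_n(x)\,]^+ . \tag{7}$$
Where $W>0$, it is equivalent to
$$b(x,W)=\min_{S\neq\emptyset}\ \frac{W(x)+\sum_{n\in S}\omega_nc_n(x)}{\sum_{n\in S}\alpha_n}. \tag{8}$$
Define the piecewise affine functions $D_n=\sum_m\alpha_m(\gamma_nc_n-\gamma_mc_m)^+$.

**Proposition 1 (Cooperative solution)** *The function $W(\cdot\,;\omega)$ is convex, of class $C^1$, and solves* (7). *There is a threshold $\bar x(\omega)<z_{\min}$, positive if and only if $\omega\gg0$, such that $W=0$ up to $\bar x(\omega)$ and*
$$W(x)>\sum_n\omega_n(x-z_n)^+\quad\text{for }x>\bar x(\omega). \tag{9}$$
*If $\omega\gg0$, it is optimal to use the stationary plan $k^\omega$ in which $k^\omega_n=1$ where $W>D_n$, and $k_n^\omega=0$ elsewhere. This plan has finitely many switchpoints, and $k_n^\omega=1$ on $[z_n,\infty[$. At all but finitely many $x>\bar x(\omega)$, the profile $k^\omega(x)$ is the only optimal one.*

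PROOF: See the Appendix. ■

We write $B(x)=b(x,W)$. By (7) and (9), $B>0$ above $\bar x(\omega)$. The planner's flow loss from using the profile $k$ at $x$ is
$$\ell(x,k)=W(x)-\sum_n\alpha_nk_n\,[B(x)-\gamma_nc_n(x)]\ \ge0 .$$
Consider any plan and any stopping time $\tau$, and let $v_\tau$ be the vector of continuation payoffs at $\tau$. Itô's formula gives
$$W(x_0)-\omega\cdot v=\mathrm E\int_0^\tau re^{-rt}\ell(x_t,k_t)\,dt+\mathrm E\big[e^{-r\tau}\big(W(x_\tau)-\omega\cdot v_\tau\big)\big], \tag{10}$$
and both integrands are non-negative.

Let $u^\omega=(u_1^\omega,\dots,u^\omega_N)$ be the payoff functions of $k^\omega$.

**Proposition 2 (Individual payoffs)** *Let $\omega\gg0$.*

*(i) For each $n$, $u^\omega_n+c_n>0$.*

*(ii) If $a>1$, then $u_n^\omega$ is not affine on any interval above $\bar x(\omega)$.*

*(iii) Both $\bar x(\omega)$ and $u^\omega(x)$ are continuous in $(x,\omega,z_1,\dots,z_N)$.*

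*(iv) If $\omega'\cdot v\le W(x;\omega')$ for all $\omega'\ge0$, with equality at $\omega'=\omega$, then $v=u^\omega(x)$.*

PROOF: See the Appendix. ■

Since $W$ is continuous, $\bar x$ is upper semicontinuous on the unit simplex. It vanishes only on the boundary. Hence
$$x^*=\max_\omega\bar x(\omega)$$
is attained at some $\omega\gg0$. For $x_0\le x^*$, no plan gives one player a positive payoff without giving another a negative one. For $x_0>x^*$, the zero vector is not efficient, so some plan gives every player a positive payoff. Thus $x^*$ is the threshold above which experimentation can benefit everybody.

## 4 The Strategic Problem

In the game with period length $\Delta$, the players choose their actions in $[0,1]$ at the dates $0,\Delta,2\Delta,\dots$ and hold them fixed in between. Strategies may depend on the entire history, and a public randomization device is available.

Our negative results use only one property of equilibrium. Call a plan *$\varepsilon$-voluntary* if, at every stopping time, each player's continuation payoff is almost surely at least $-\varepsilon$. Call $v$ *sustainable* at $x_0$ if it is the limit of the payoff vectors of $\varepsilon_i$-voluntary plans with priors $x^i$, where $\varepsilon_i\to0$ and $x^i\to x_0$.

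In a Nash equilibrium, continuation payoffs at the decision dates are almost surely non-negative, since a player can switch to the safe arm for good. He loses at most $r\Delta z_{\max}$ before the next such date. Every limit of Nash equilibrium payoffs as $\Delta\to0$ is therefore sustainable. So is the outcome of any continuous-time arrangement that the players are free to quit.

### 4.1 Uniqueness

Call $\omega$ *balanced* if $\omega\gg0$ and $u^\omega(x)\ge0$ for all $x$. The plan $k^\omega$ is then $0$-voluntary. The first lemma shows that nothing is gained by merely approximating an efficient plan.

**Lemma 1** *Let $v$ be sustainable at $x_0>x^*$, and let $\omega\cdot v=W(x_0;\omega)$ with $\omega\ge0$, $\omega\neq0$. Then $\omega$ is balanced and $v=u^\omega(x_0)$.*

PROOF: Take plans as in the definition of sustainability. Along this sequence, both terms on the right of (10) tend to zero for any choice of stopping times.

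Fix $x>\bar x(\omega)$ and a compact neighborhood $I\subset\,]\bar x(\omega),\infty[$ of $x$. There are $T<\infty$, $\pi>0$ and a compact set $J\subset\,]\bar x(\omega),\infty[$ such that, for large $i$ and with probability at least $\pi$, the path $x^i\Lambda$ enters $I$ by time $T$ without first leaving $J$. It can do so by diffusion if $\rho>0$, and by a run of successes followed by a downward drift if $\rho=0$. On $J$ we have $\ell\ge\eta-MK$ for some $\eta,M>0$.

Let $\tau_i$ be the date at which the $i$th plan enters $I$, and put $t^\circ=(1+MT)/\eta$. If the above event occurs and $\tau_i>t^\circ$, then $\int_0^{t^\circ}K_t\,dt\le T$, and so $\int_0^{t^\circ}\ell\,dt\ge1$. By the first term in (10), the probability of this tends to zero. Hence $\tau_i\le t^\circ$ with probability at least $\pi/2$ for large $i$. By the second term in (10), there are realizations with $x_{\tau_i}\in I$, $v_{\tau_i}\ge-\varepsilon_i$ and $W(x_{\tau_i})-\omega\cdot v_{\tau_i}\to0$.

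Passing to a limit and then shrinking $I$, we obtain a vector $v(x)\ge0$ such that $\omega'\cdot v(x)\le W(x;\omega')$ for all $\omega'\ge0$, with equality at $\omega$. If $\omega\gg0$, Proposition 2(iv) gives $u^\omega(x)=v(x)\ge0$ and $v=u^\omega(x_0)$.

Suppose instead that the set $O$ of players with zero weight is non-empty. Then $\bar x(\omega)=0$, so we may take $x<z_{\min}$. Let $\omega^\varepsilon$ be obtained by raising the zero weights to $\varepsilon$, and write $u^\varepsilon=u^{\omega^\varepsilon}$. From $\omega^\varepsilon\cdot u^\varepsilon(x)\ge\omega^\varepsilon\cdot v(x)$ and $\omega\cdot u^\varepsilon(x)\le\omega\cdot v(x)$ we get
$$\sum_{m\in O}u_m^\varepsilon(x)\ge\sum_{m\in O}v_m(x)\ge0 .$$
For $m\in O$, however, $D_m$ tends to $\sum_n\omega_n(\,\cdot-z_n)^+$ locally uniformly as $\varepsilon\to0$. By (9), player $m$ then uses the risky arm on any given interval $[y,\infty[$ with $y>0$ once $\varepsilon$ is small. So (6) implies $u_m^\varepsilon(x)\to x-z_m<0$, a contradiction. ■

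The second lemma contains the difference between the kinds of news.

**Lemma 2** *Let $g\ge0$ be continuous on $[y,\infty[$, where $y>0$. Suppose that on $[y,y+\varepsilon]$ it is of class $C^1$ (of class $C^2$ if $\rho>0$) and satisfies $K\,b(x,g)\le g(x)$ for a constant $K>0$, and that $g(y)=g'(y+)=0$. If $\rho=0$, then $g(ay)=0$. If $\rho>0$, then $g=0$ on $[y,y+\varepsilon]$.*

PROOF: For $\rho=0$, let $x\downarrow y$ in the inequality. For $\rho>0$, drop the non-negative term $\lambda_0g(ax)$. With $q=2(\lambda_1-\lambda_0)/\rho$, this leaves $(x^{-q}g')'\le Mg$ for some constant $M$. Integrating twice gives $g(x)\le M'\int_y^xg$, and Gronwall's inequality yields $g=0$. ■

**Proposition 3 (At most one efficient outcome)** *At any prior $x_0>x^*$, at most one payoff vector is both sustainable and efficient. There is one if and only if balanced weights $\omega$ exist, in which case it equals $u^\omega(x_0)$. All balanced weights induce the same plan, up to finitely many points. This plan stops at $x^*$, and $(u_n^\omega)'(x^*+)=0$ for every $n$.*

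PROOF: By Lemma 1, only the last two sentences need proof. Let $\omega$ be balanced. Above $\bar x(\omega)$, the vector $u^\omega(x)$ is non-negative and non-zero, so $W(x;\omega')>0$ for all $\omega'\gg0$. Hence $\bar x(\omega)=x^*$. The slopes $(u^\omega_n)'(x^*+)$ are non-negative, and their weighted sum is $W'(x^*)=0$, so they all vanish.

Let $\tilde\omega$ be balanced too, with loss function $\tilde\ell$. The function $g=W(\cdot\,;\tilde\omega)-\tilde\omega\cdot u^\omega$ is non-negative, with zero value and slope at $x^*$. By (5),
$$K^\omega(x)\,b(x,g)=g(x)-\tilde\ell(x,k^\omega(x))\le g(x).$$
Lemma 2 gives $g(x)=0$ at some $x>x^*$. Started at $x$, the plan $k^\omega$ spends positive expected time in every interval above $x^*$. By (10) with $\tau=\infty$, the piecewise continuous function $\tilde\ell(\cdot,k^\omega(\cdot))$ therefore vanishes off a finite set. Proposition 1 now gives $k^\omega=k^{\tilde\omega}$ off a finite set. ■

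If all myopic cut-offs equal $z$, then $\omega=(\alpha_1,\dots,\alpha_N)$ is balanced. The planner acts as a single agent of ability $A$, everybody uses the cut-off $\kappa(A)z$, and everybody receives that agent's value. Even for identical players, then, no other point of the frontier is sustainable at priors above $x^*$.

Under balanced weights, each player also does at least as well as he would alone.

**Lemma 3** *Let $\omega$ be balanced and $u=u^\omega$. If a profile $k^\circ\in\{0,1\}^N$ with intensity $K^\circ$ is optimal at $x>x^*$ and $k^\circ_n=0$, then $\alpha_nu_n(x)\le K^\circ c_n(x)$. Moreover, $u_n\ge V_n$ for all $n$.*

PROOF: The equality $\ell(x,k^\circ)=0$ reads $K^\circ B=\sum_m\omega_m(u_m+k^\circ_mc_m)$. All terms are non-negative by Proposition 2(i), and $B\le\gamma_nc_n$. This gives the first claim.

Next, $\alpha_nb(x,u_n)\le u_n+c_n$ off the switchpoints. Where $k_n^\omega=1$, this follows from (5) and $K\ge\alpha_n$. Where $k^\omega_n=0$ and $x>x^*$, it follows from (5) and the first claim. Below $x^*$, every $b(x,u_m)$ is non-negative, so $\omega_nb(x,u_n)\le B\le\gamma_nc_n$. Thus $u_n$ is a non-negative supersolution of the single-agent Bellman equation. If $\rho>0$, it is of class $C^1$ on $]0,\infty[$ by Proposition 3. Itô's formula gives $u_n\ge V_n$. ■

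### 4.2 The Last Experimenter

For $\omega\gg0$, let $S_0$ be the set of *last experimenters*, the players who use the risky arm just above $\bar x(\omega)$. There, $W$ is positive but of order $o(x-\bar x(\omega))$, while each $D_n$ is affine and non-negative. So $n\in S_0$ if and only if $D_n$ vanishes identically there. The members of $S_0$ thus share the same line $\gamma_nc_n$, and hence the same myopic cut-off. In particular,
$$\text{if the }z_n\text{ are not all equal, some player is not in }S_0. \tag{11}$$

**Proposition 4 (Last experimenter)** *Let news be purely Brownian or purely Poisson, let the $z_n$ not all be equal, and let $\omega$ be balanced. Then each last experimenter has the myopic cut-off $z_{\max}$, and he uses the safe arm on some interval of higher beliefs.*

PROOF: Write $u=u^\omega$ and $k=k^\omega$. We begin with a comparison. Suppose that $y\ge x^*$, $u_n(y)=u_m(y)=0$ and $z_n<z_m$, and that player $n$ works just above $y$ while player $m$ does not. We claim that
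$$\gamma_n(u_n+c_n)<\gamma_m(u_m+c_m)\quad\text{on }]y,\infty[. \tag{12}$$
Indeed, $0<\gamma_nc_n(y)\le\gamma_mc_m(y)$, and $c_n(x)/c_n(y)<c_m(x)/c_m(y)$ for $x>y$. Hence $\gamma_nc_n<\gamma_mc_m$ on $]y,z_m[$, and above $y$ player $m$ is idle whenever $n$ is. It follows that $(1-k_n)\gamma_nc_n\le(1-k_m)\gamma_mc_m$, with strict inequality just above $y$. Now (6) gives (12).

Suppose that no member of $S_0$ has the cut-off $z_{\max}$. We shall find a player $m$, a point $x'>x^*$ and a non-empty set $S$ with $m\notin S$ such that:

- $u_n(x')=0$ for all $n\notin S$;
- $\gamma_mc_m(x')\le B(x')$;
- (12) holds at $x'$ for all $n\in S$.

Equation (8) then yields the contradiction
$$\gamma_mc_m(x')\le B(x')\le\frac{\sum_{n\in S}\alpha_n\gamma_n(u_n+c_n)(x')}{\sum_{n\in S}\alpha_n}<\gamma_mc_m(x').$$

With purely Brownian news, let $e_n=\inf\{x:k_n(x)=1\}$. By (5) and Proposition 3, $u_n=0$ on $[x^*,e_n]$. Among the players with cut-off $z_{\max}$, choose $m$ with the smallest $e_m$. Take $x'=e_m$ and $S=\{n:e_n<e_m\}$, and apply (12) with $y=e_n$.

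With purely Poisson news, take any $m$ with $z_m=z_{\max}$, and let $x'=ax^*$, $S=S_0$ and $y=x^*$. Lemma 2 gives $u_n(x')=0$ for $n\notin S_0$. If $m$ were idle just below $x'$, then (5) would make $x^qu_m(x)$ non-decreasing there for some $q$. So $u_m$ would vanish on an interval, contrary to Proposition 2(ii). Hence $m$ works just below $x'$, and $\gamma_mc_m(x')\le B(x')$.

Finally, suppose that some $m\in S_0$ works at all $x>x^*$ apart from switchpoints, and let $z_n<z_m$. By (6), $(u_m+c_m)/c_m(x^*)\le(u_n+c_n)/c_n(x^*)$, with equality at $x^*$. Comparing right-hand derivatives gives $c_m(x^*)\le c_n(x^*)$, which is false. ■

The reason is comparative advantage. If $z_n<z_m$, the ratio $c_m/c_n$ rises with the belief on $]0,z_n[$. The reluctant player's work is therefore relatively cheap at pessimistic beliefs, where everybody finds experimentation costly. The eager player repays him at beliefs where doing so costs the eager player relatively little.

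## 5 Brownian News

**Proposition 5 (Efficient equilibrium)** *Let news be purely Brownian, with arbitrary abilities, myopic cut-offs and discount rate.*

*(i) Every $\omega$ with $\bar x(\omega)=x^*$ is balanced.*

*(ii) For every prior $x_0$, there are perfect Bayesian equilibria with public randomization whose payoff vectors converge to $u^\omega(x_0)$ as $\Delta\to0$.*

PROOF: For $\omega'\gg0$, let $d(\omega')$ be the vector of right-hand slopes of $u^{\omega'}$ at $\bar x(\omega')$. By (5), the second derivatives of $u^{\omega'}$ near this threshold are bounded, locally uniformly in $\omega'$. So $d$ is continuous by Proposition 2(iii). Smooth pasting of $W$ gives $\omega'\cdot d(\omega')=0$.

Since $\bar x(\omega')\le\bar x(\omega)$, the function $W(\cdot\,;\omega)$ has zero value and slope at $\bar x(\omega')$. It dominates $\omega\cdot u^{\omega'}$, so $\omega\cdot d(\omega')\le0$. For $\omega'=\omega+\varepsilon\zeta$ with $\varepsilon>0$ small, it follows that $\zeta\cdot d(\omega')\ge0$. Letting $\varepsilon\to0$ gives $\zeta\cdot d(\omega)\ge0$ for all $\zeta\in\mathbb R^N$. Hence $d(\omega)=0$.

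On $[x^*,z_n]$, the function $u_n=u_n^\omega$ thus solves
$$u_n''=\frac{2r}{\rho x^2K}\,(u_n+k_nc_n)$$
with zero initial value and slope and with $k_nc_n\ge0$. Successive approximation shows that $u_n\ge0$ there. Above $z_n$, we have $u_n>-c_n>0$ by Proposition 2(i). This proves (i).

For (ii), see the Appendix. ■

Together with Proposition 3, this shows that for $x_0>x^*$ the limit set of equilibrium payoffs meets the Pareto frontier in exactly one point. In the equilibria that we construct, a deviation is followed by a general pause of random length. Cooperation then resumes with a slightly different division of work.

## 6 Lumpy News

Once successes are informative, an idle player cannot be held to his outside option on an interval of beliefs.

**Proposition 6 (No efficient equilibrium)** *Let $\lambda_1>\lambda_0$, and let the $z_n$ not all be equal. In each of the following cases, no sustainable payoff vector is efficient at any prior $x_0>x^*$:*

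*(a) $\rho>0$;*

*(b) $\rho=0$, and $a\,\kappa(A)>\kappa(\alpha_n)$ for some player $n$ with $z_n=z_{\min}$;*

*(c) $\rho=0$ and $z_{\max}/z_{\min}\ge\lambda_0/\lambda_1+A\lambda_0/r$;*

*(d) $\rho=0$ and $z_{\max}/z_{\min}<1+\varepsilon$, where $\varepsilon>0$ depends only on $r,\lambda_0,\lambda_1$ and the abilities.*

PROOF: By Proposition 3, it is enough to rule out balanced weights. Suppose that $\omega$ is balanced, and write $u=u^\omega$.

(a) By (11), some player is idle just above $x^*$. By Proposition 3, equation (5) and Lemma 2, his payoff vanishes on an interval above $x^*$. This contradicts Proposition 2(ii).

Now let $\rho=0$. Proposition 4 and Lemma 2 give
$$u_n(ax^*)=0\quad\text{whenever }z_n<z_{\max}. \tag{13}$$
By Lemma 3, it follows that $ax^*\le\kappa(\alpha_n)z_{\min}$ for every $n$ with $z_n=z_{\min}$.

(b) With weights equal to abilities, the planner's flow payoff is at most $K(x-z_{\min})$. The single-agent solution then gives $x^*\ge\kappa(A)z_{\min}$. Hence $a\kappa(A)\le\kappa(\alpha_n)$, contrary to assumption.

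(c) Take $m\in S_0$ and let $x\downarrow x^*$ in (5). This gives
$$r(z_{\max}-x^*)=K(x^*+)\,\lambda_0\,u_m(ax^*)\le A\lambda_1x^* .$$
Since $ax^*<z_{\min}$, we obtain $z_{\max}/z_{\min}<\lambda_0/\lambda_1+A\lambda_0/r$, contrary to assumption.

(d) Rescaling the odds, we may take $z_{\min}=1$. If the claim fails, there is a sequence of games with unequal cut-offs tending to $1$, and with balanced weights converging in the unit simplex to some $\omega$. As in (b), their thresholds are at least $\kappa(A)$. So $W(\kappa(A);\omega)=0$ in the limit game, and $\omega\gg0$. By Proposition 2(iii), $\omega$ is balanced in the limit game, and by (13) some player has payoff zero at $a\bar x(\omega)$. But Proposition 3 implies that $k^\omega$ is the common cut-off plan, in which all payoffs are positive above the threshold. ■

For equal abilities, condition (b) is the large-jump condition under which Hörner, Klein and Rady (2022) find inefficiency with identical players. Their argument depends on discrete time, whereas the present obstacle persists in continuous time. Cases (a) and (d) show that a slight difference in outside options destroys efficiency in all the models with informative successes in which they establish it.

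**Corollary 1** *Under the assumptions of Proposition 6, for each $x_0>x^*$ there is an $\eta>0$ with the following property. For all small $\Delta$ and every Nash equilibrium, some plan gives every player at least $\eta$ more than that equilibrium.*

PROOF: Otherwise, a sequence of equilibrium payoff vectors with $\Delta\to0$ would have an efficient limit. ■

Close to $x^*$, the players lose the whole gain from experimentation.

**Proposition 7 (No experimentation)** *Under the assumptions of Proposition 6, there is an $x^{**}>x^*$ such that, for all small $\Delta$ and all priors in $]x^*,x^{**}]$, nobody experiments on the path of any Nash equilibrium.*

PROOF: Choose $\omega$ with $\bar x(\omega)=x^*$, and let $\Gamma=\min_n\gamma_nc_n$. No vector that is sustainable at $ax^*$ attains $W(ax^*)$, and $W(x)<W(ax^*)$ for $x<ax^*$. By the definition of sustainability, there are therefore $\varepsilon>0$ and $\hat w<W(ax^*)$ such that $\omega\cdot v\le\hat w$ for every $\varepsilon$-voluntary plan with prior at most $a(x^*+\varepsilon)$.

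Letting $x\downarrow x^*$ in (8) gives
$$\tfrac\rho2(x^*)^2W''(x^*+)+\lambda_0W(ax^*)=r\Gamma(x^*),$$
where the first term is absent if $\rho=0$. Suppose $\rho>0$. We can then choose $Q>W''(x^*+)$, $\eta>0$ and $y\in\,]x^*,x^*+\varepsilon[$ such that $W(y)<Q(y-x^*)^2/2$ and
$$\tfrac\rho2x^2Q+\lambda_0\hat w\le r\Gamma(x)-\eta\quad\text{for all }x\le y. \tag{14}$$
Let $f(x)=\frac Q2[(x-x^{**})^+]^2$, with $x^{**}\in\,]x^*,y[$ close enough to $x^*$ that $f(y)\ge W(y)$. If $\rho=0$, choose $y$ and $\eta$ to satisfy (14), let $f=0$, and take any $x^{**}\in\,]x^*,y[$.

Consider an $\varepsilon$-voluntary plan with $x_0\le x^{**}$. Let $\tau$ be the first time that a success occurs or the odds reach $y$. In the first case, the weighted continuation payoff is at most $\hat w$. The second case arises without a success only if $\rho>0$, and this payoff is then at most $f(y)$. Before $\tau$, the weighted flow payoff is at most $-K\Gamma$. As $f\ge0$, $f'\ge0$ and $f(x_0)=0$, Itô's formula and (14) give
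$$\omega\cdot v\le-\eta\,\mathrm E\int_0^\tau e^{-rt}K_t\,dt .$$
For $r\Delta z_{\max}\le\varepsilon$, a Nash equilibrium induces such a plan, with $v\ge0$. Hence $K=0$ before $\tau$, and so $\tau=\infty$. ■

## 7 Concluding Remarks

When news has a Brownian component, the characterization is complete. At priors above $x^*$, an efficient outcome is sustainable if and only if successes are uninformative or all players have the same myopic cut-off, and this outcome is then unique.

For purely Poisson news, we have not settled the case of small jumps combined with intermediate asymmetry. By (13), efficiency there requires that every player with $z_n<z_{\max}$, who earns a rent at some beliefs just above $x^*$, be back at exactly his outside option at $ax^*$. This would be an extreme form of the non-monotonic payoffs that Keller and Rady (2009) associate with their anticipation effect. We do not claim that it never happens.

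Nor have we measured the loss in Corollary 1, which may be small when the players are nearly alike. Finding the best sustainable plans with lumpy news is a natural next step. Bad-news jumps need a separate analysis, since they never carry an idle player upward across beliefs at which he would have to work.

## Appendix

**PROOF OF PROPOSITION 1:** Fix a plan as a function of the observations. By (1), its payoffs have the form $xG_n-z_nG_n'$ with $G_n,G_n'\in[0,1]$. So $W$ is convex and non-decreasing in $x$, convex in $\omega$, and jointly continuous in $x$, $\omega$ and the $z_n$. Letting each player act on his own observations shows that $W\ge\sum_n\omega_nV_n$.

For $C>0$, the function $w_C=-\sum_n\omega_nc_n+Cx^{-\mu}$ is positive and solves (8) on $[z_{\max},\infty[$. Continue it to $]0,\infty[$ as a solution of (8). If $a=1$, this means solving an ordinary differential equation with a Lipschitz nonlinearity. If $a>1$, we solve such an equation on each interval $[a^{-j-1}z_{\max},a^{-j}z_{\max}]$ in turn. The solution is $C^1$ (and $C^2$ if $\rho>0$), and it depends continuously on $C$ and the parameters. Itô's formula yields two facts.

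- If $w_C$ has no zero, it solves (7) everywhere and is positive, so $W\le w_C$.
- If $w_C$ has a largest zero $y$, then on $[y,\infty[$ it is the weighted payoff of the stationary plan that stops at $y$ and otherwise employs a minimizing set in (8). So $w_C\le W$ on $[y,\infty[$.

Define $C$ by $w_C(z_{\max})=W(z_{\max})$. It is positive because $W\ge\sum_n\omega_nV_n$. For $C'>C$, the second fact shows that $w_{C'}$ has no zero. Letting $C'\downarrow C$ in the first gives $W\le w_C$.

Let $\bar x$ be the largest zero of $w_C$, or $0$ if there is none. For $C'<C$, the first fact shows that $w_{C'}$ has a largest zero, and the upper limit of these zeros as $C'\uparrow C$ is at most $\bar x$. The second fact now gives $W=w_C$ above $\bar x$.

If $\bar x>0$, then $w_C\ge0$ has a minimum there, so $W'(\bar x+)=0$. By monotonicity, $W=0$ below $\bar x$. For $x<\bar x$, convexity and (8) at $\bar x$ give
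$$b(x,W)=\frac{\lambda_0}{r}W(ax)\le\frac{\lambda_0}rW(a\bar x)\le\min_n\gamma_nc_n(\bar x)\le\min_n\gamma_nc_n(x).$$
So (7) holds everywhere, with one-sided second derivatives at $\bar x$. Inequality (9) follows from $W>0$ and $W\ge\sum_n\omega_nV_n$.

If $\omega\gg0$, the weighted flow payoff is at most $K(\gamma_{\max}x-\gamma_{\min}z_{\min})$, so $\bar x>0$ by the single-agent solution. Also $\bar x\le\min_n\kappa(\alpha_n)z_n<z_{\min}$. If some weight is zero, that player can experiment forever while the others act myopically, so $W>0$ everywhere.

Let $\omega\gg0$. Above $\bar x$, (7) shows that $B-\gamma_nc_n$ has the sign of $W-D_n$. Hence $k^\omega$ has zero loss and is optimal. By (7) and (9), $B>0$ there, so $k_n^\omega=1$ on $[z_n,\infty[$.

Finally, $W$ is strictly convex above $\bar x$. For $a=1$ this follows from $B>0$. For $a>1$, suppose that $W$ is affine on an interval. By (8), $x\mapsto W(ax)$ is then affine on a subinterval. Iterating, we find that $W$ is affine on an interval above $z_{\max}$, which contradicts $C>0$. Thus $W$ meets each $D_n$ only finitely often, and the remaining claims follow. ■

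**PROOF OF PROPOSITION 2:** (i) Apply (6) with $y'=\bar x$, noting that $c_n(\bar x)>0$ and $(1-k_n^\omega)c_n\ge0$.

(ii) If $u_n^\omega$ is affine on an interval, then by (5) so is $x\mapsto u^\omega_n(ax)$ on a subinterval. Iterating leads to an interval above $z_{\max}$. There $u^\omega_n=-c_n+C_nx^{-\mu}$, with $C_n>0$ by (i), a contradiction.

(iii) Take a convergent sequence of parameters. The threshold is upper semicontinuous because $W$ is continuous. The constants $C$ in the previous proof converge, and so do the functions $w_C$. If the thresholds had a limit point $y<\bar x$, we would have $w_C=W=0$ on $]y,\bar x[$. Equation (8) would then give $\lambda_0W(ax)=r\min_n\gamma_nc_n(x)$ on this interval. This is impossible, since the left side is non-decreasing and the right side strictly decreasing. So the thresholds converge. The profiles converge locally uniformly away from $\bar x$ and the finitely many points above it where $W$ equals some $D_n$. The payoffs then converge by (4).

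(iv) The vector $u^\omega(x)$ is a subgradient of the convex function $W(x;\cdot)$ at $\omega$, and it is continuous in $\omega$. A convex function with a continuous selection of subgradients on an open set is differentiable there. As $v$ is also a subgradient at $\omega$, it equals $u^\omega(x)$. ■

**PROOF OF PROPOSITION 5(ii):** It is enough to find stationary plans, with payoffs arbitrarily close to $u^\omega$, whose payoffs are limits of equilibrium payoffs. A diagonal argument then completes the proof. All stationary plans below are piecewise continuous and have $k_n=1$ on $[z_n,\infty[$, so $u_n+c_n>0$ by (6). Put $M=z_{\max}+1$.

For a plan $(y,k)$, let $\varphi>0$ be the solution of $Kb(x,\varphi)=\varphi$ that equals $x^{-\mu}$ above $z_{\max}$. Its value at a point depends only on $K$ to the right of that point. Integrating $(\varphi u_n'-\varphi'u_n)'$ with the help of (5) gives
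$$\varphi(y)\,u_n'(y+)=I_n:=-\frac{2r}\rho\int_y^\infty\frac{k_nc_n\varphi}{Kx^2}\,dx .$$
For $k^\omega$, all $I_n$ are zero. As in the proof of part (i), $I_n\ge0$ implies that $u_n$ is non-negative and convex. With $K_{\neg n}=K-\alpha_nk_n$, define the slack
$$\sigma_n=u_n+c_n-\alpha_nb(x,u_n)=\frac{K_{\neg n}(u_n+c_n)-\alpha_n(1-k_n)u_n}{K}.$$

*Step 1: A nearby plan with positive slack.* We make three small changes to $k^\omega$.

First, group the players by their entry points $e_n=\inf\{x:k_n^\omega(x)=1\}$, and treat the groups in increasing order. For the first group, raise the threshold slightly. For a later group with entry point $e$, let its members remain idle on a short interval $]e,e']$. Somebody else works there, since a player with $D_n(e)=0$ works on both sides of $e$. Each change removes a negative contribution from $I_n$ for the group concerned, making $I_n$ positive. It leaves $I_n$ unchanged for later groups and, if the interval is short enough, positive for earlier ones.

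Second, replace each $k_n$ above the threshold by $\max\{k_n,\varepsilon\}$, with $\varepsilon>0$ so small that all the $I_n$ remain positive.

Third, with these numbers $I_n$, extend the plan below its threshold by setting
$$k_n(x)=\frac{I_n/c_n(x)}{\max_m I_m/c_m(x)} .$$
As the threshold falls, the $N$ integrals shrink in proportion, and their sum falls at a rate bounded away from zero. They therefore vanish together after a short extension.

Call the resulting plan $(y,k)$. All its $I_n$ are zero, all $k_n$ are bounded away from zero, and some player has $k_n=1$ at each $x>y$. By (4), its payoffs $u$ are as close to $u^\omega$ as we wish.

We claim that for small enough changes, each $\sigma_n$ is bounded away from zero on $]y,M+1]$. This is clear where $k_n=1$. Where $k_n<1$, we have $K_{\neg n}\ge\alpha_{\min}$. On the extension, the claim then holds because $u_n$ is small and $c_n$ is not.

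At any other $x$ with $k_n(x)<1$, the profile $k^\circ$ obtained after the first change has $k_n^\circ=0$. It is optimal for the planner at a nearby point $x^\circ$: either $x$ itself, or the entry point $e$, at which the planner is indifferent about the postponed players. We have $K\sigma_n\ge K^\circ(u_n+c_n)-\alpha_nu_n$. Evaluated with $u^\omega$ at $x^\circ$, the right side is at least $K^\circ c_n\min\{1,K^\circ/\alpha_n\}$ by Lemma 3. This is bounded away from zero, since $c_n(x^\circ)\ge B(x^\circ)/\gamma_n$ and $B$ has a positive infimum on $]x^*,z_{\max}]$. The claim follows.

*Step 2: Punishment payoffs.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $1$ and to $0$ above $2$. For small $\epsilon>0$, put $\beta(x)=\chi(-\epsilon\ln(x-y))$ for $x>y$, and $\beta=0$ otherwise. Then $\beta=0$ up to $y_1=y+e^{-2/\epsilon}$, and $\beta=1$ above $y+e^{-1/\epsilon}$. Both $(x-y)\beta'$ and $(x-y)^2\beta''$ are $O(\epsilon)$, while $u_n=O((x-y)^2)$ and $u_n'=O(x-y)$. Hence
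$$\beta u_n+c_n-\alpha_nb(x,\beta u_n)=\beta\sigma_n+(1-\beta)c_n+O(\epsilon).$$
Fix $\epsilon$ so that this is bounded away from zero on $]0,M+1]$.

Now raise the threshold slightly, which makes all $I_n$ positive. Then multiply $k$ below $y_1$ by a constant just under $1$, keeping the $I_n$ positive. Above $y_1$, this changes $u_n$ by a small multiple of $\varphi$, so the bound just obtained survives. We keep the notation $(y,k)$ and $u$ for the new plan.

For small $\xi\in\mathbb R^N$ with $\sum_n\alpha_n\xi_n=0$, let $k^\xi$ equal $k+\xi$ on $]y,y_1[$ and $k$ elsewhere. This plan has the same intensity as $k$, so its payoffs are
$$u_n^\xi=u_n-\xi_ng_n,\qquad g_n(x)=\mathrm E\int_0^\infty re^{-rt}\,\mathbf 1\{y<x_t<y_1\}\,c_n(x_t)\,dt .$$
On $[y_1,\infty[$, the function $g_n$ is a positive multiple of $\varphi$. Define
$$f_n=\beta\,(u_n-\eta g_n).$$
For $\eta>0$ small enough, the following hold.

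- For all $\xi$ with $\sum_n\alpha_n\xi_n=0$ and $\max_n\xi_n\le\eta$, the plan $k^\xi$ is feasible, and $u_n^\xi(x)\ge d\,(x-y)$ for $x\ge y$, with a common constant $d>0$.
- We have $u_n>\eta g_n$ on $[y_1,\infty[$, and $f_n+c_n=C_nx^{-\mu}$ with $C_n>0$ on $[z_{\max},\infty[$.
- The function
$$f_n+c_n-\alpha_nb(x,f_n) \tag{A.1}$$
is positive everywhere and bounded away from zero on $]0,M+1]$.

For $x\in[y_1,M]$, the equation $u(x)-\eta g(x)=\vartheta\,u^\xi(x)$ with $\sum_n\alpha_n\xi_n=0$ has the solution
$$\vartheta=1-\frac{\eta A}{\sum_n\alpha_nu_n/g_n},\qquad\xi_n=\eta-\Big(\frac1\vartheta-1\Big)\Big(\frac{u_n}{g_n}-\eta\Big).$$
By compactness, $0<\vartheta<\vartheta_0$ and $\max_n\xi_n<\eta_0$ for some constants $\vartheta_0<1$ and $\eta_0\in\,]0,\eta[$. Let $\Xi$ be the compact set of all $\xi$ with $\sum_n\alpha_n\xi_n=0$ and $\max_n\xi_n\le\eta_0$.

*Step 3: Strategies.* Let $\delta=e^{-r\Delta}$. Let $u_n^{\Delta,\xi}=u_n^\Delta-\xi_ng_n^\Delta$ be the payoff from using $k^\xi$ at the decision dates. It is given by (4), with $\Lambda$ replaced by its last sampled value. The sampling mesh is at most $A\Delta$, so the argument following (4) shows that $u^\Delta\to u$ and $g^\Delta\to g$ locally uniformly. For small $\Delta$ and $x\in[y_1,M]$, we can therefore solve
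$$u(x)-\eta g(x)=\vartheta(x)\,u^{\Delta,\xi(x)}(x)$$
with $0<\vartheta(x)\le\vartheta_0<\delta$ and $\xi(x)\in\Xi$.

The strategies have one cooperative state for each $\xi\in\Xi$, in which $k^\xi$ is played, and one punishment state. Play starts in state $\xi=0$. After any deviation, the next period begins in the punishment state.

In the punishment state, everybody uses the risky arm if $x>M$, and the state persists. If $x\le M$, everybody uses the safe arm. If nobody deviates, the state then switches to $\xi(x)$ with probability $\pi(x)$, where $\pi=0$ below $y_1$ and otherwise
$$\frac{\delta\pi(x)}{1-\delta+\delta\pi(x)}=\beta(x)\vartheta(x).$$

By construction, the payoff vector $f^\Delta$ in the punishment state equals $f$ on $]0,M]$. Above $M$, the sum $f_n^\Delta+c_n$ is the expected discounted value of $f_n+c_n$ at the first date with $x\le M$. The function $C_nx^{-\mu}$ is its own expected discounted value at that date, since $e^{-rt}x_t^{-\mu}$ is a martingale at intensity $A$. The two terminal values differ only if the odds fall from above $M$ to below $M-1$ within one period. Gaussian tail bounds thus give
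$$\sup|f_n^\Delta-f_n|=o(\Delta). \tag{A.2}$$

*Step 4: Incentives in the punishment state.* Payoffs in the original units are bounded, so it suffices to consider one-shot deviations. Write $P_Tg(x)=\mathrm E\,g(x\Lambda_T)$.

At $x\le M$, a deviation to $k'>0$ yields $-(1-\delta)k'c_n(x)+\delta P_{\alpha_nk'\Delta}f_n^\Delta(x)$. If $f_n^\Delta$ is replaced by $f_n$, Itô's formula turns this into
$$f_n(x)-\mathrm E\int_0^\Delta re^{-rt}\big\{k'\,[f_n+c_n-\alpha_nb(\cdot,f_n)]+(1-k')f_n\big\}(x_t)\,dt .$$
For $x\in[M-1,M]$, the subtracted term is at least a constant times $\Delta$, by (A.1) and $f_n>0$. This outweighs the error (A.2). For $x<M-1$, it is at least a constant times $k'\Delta$. The error is then $o(k'\Delta)$, because by Chebyshev's inequality the odds end above $M$ with probability $O(k'\Delta)$. So for small $\Delta$, no deviation yields more than $f_n(x)$.

At $x>M$, a deviation to $k'<1$ costs at least $(1-\delta)(1-k')$ in current payoff. It reduces $T$ from $A\Delta$ by $\alpha_n(1-k')\Delta$, leaving $T\ge\alpha_{\min}\Delta$. Write $f_n^\Delta=-c_n+C_nx^{-\mu}+R$. Reducing $T$ leaves $P_Tc_n$ unchanged and lowers $P_Tx^{-\mu}$. By (A.2) and Gaussian tail bounds, $(P_TR^2)^{1/2}=o(\Delta)$ uniformly on $]M,\infty[$. Differentiating the normal density of $\ln\Lambda_T$ and using the Cauchy–Schwarz inequality gives
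$$|\partial_TP_TR|\le O(1/\Delta)\,(P_TR^2)^{1/2}=o(1).$$
The gain in continuation payoff is therefore at most $(1-k')\,o(\Delta)$, and the deviation yields less than $f_n^\Delta(x)$.

*Step 5: Incentives in the cooperative states.* We first bound the cooperative payoffs near $y$. For large $q$, let $y_2=2^{1/q}y<y_1$ and
$$G(x)=\frac{d\,y}{8q}\,\min\{(x/y)^q-1,\ 2\}.$$
For $x\le y$, we have $G\le0=u_n^{\Delta,\xi}$. For $x\ge y_2$, we have $u_n^\xi>dy/(2q)$ and $G\le dy/(4q)$. For $x>M$, we also have $u_n^{\Delta,\xi}\ge x-z_n>1$, by the discrete analogue of (6). So $G\le u_n^{\Delta,\xi}$ outside $]y,y_2[$ for small $\Delta$. Inside this interval,
$$P_{K\Delta}G-G\ge\frac{d\,y\,\rho\,(q-1)K}{16}\,\Delta-o(\Delta).$$
For $q$ large and then $\Delta$ small, it follows that $G\le-(1-\delta)z_n+\delta P_{K\Delta}G$ there. Iterating until the odds leave the interval gives $u_n^{\Delta,\xi}\ge G^+$ everywhere. One further period gives, for $x\in\,]y,y_2[$,
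$$u_n^{\Delta,\xi}(x)\ge-(1-\delta)z_n+\delta P_{K(x)\Delta}G^+(y)\ge\text{const}\cdot\sqrt\Delta,$$
with a positive constant that does not depend on $x$ or $\xi\in\Xi$.

There are now four cases.

- On $]0,y]$, the safe arm is prescribed, and a deviation yields at most $f_n(x)=0$ by Step 4.
- On $]y,y_2[$, current payoffs are non-positive and $f_n^\Delta$ vanishes up to $y_1>y_2$. A deviation therefore yields at most $o(\Delta)$, which is less than $u_n^{\Delta,\xi}(x)$.
- On $[y_2,M]$, deviation payoffs converge uniformly to $f_n$. The difference $u_n^\xi-f_n$ is at least $d(y_2-y)$ up to $y_1$, and at least $(\eta-\eta_0)g_n$ above it.
- Above $M$, a deviation yields at most $f_n^\Delta(x)$ by Step 4. This is at most $u_n^{\Delta,\xi}(x)$, since both states prescribe the risky arm until $x\le M$, where $u_n^{\Delta,\xi}\ge f_n$.

For small $\Delta$, the strategies thus form a perfect Bayesian equilibrium. Its payoff vector $u^\Delta(x_0)$ converges to $u(x_0)$. ■
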